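# SUPERLINEAR CONVERGENCE FROM FUNCTION VALUES UNDER STRONG SUBREGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dontchev's nonsmooth versions of the Dennis-Moré theorem replace nonsingularity of the Jacobian by strong subregularity. We ask whether this assumption permits superlinear convergence when only exact function values are available, and at what cost. For semismooth, strongly subregular equations and polyhedral variational inequalities in $\mathbb{R}^n$, with known Lipschitz and subregularity constants, we give a locally r-superlinearly convergent method which evaluates only the norm of the residual. For strongly semismooth problems, a version of the method reaches accuracy $\varepsilon$ with at most $(2n+2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ evaluations as $\varepsilon\to0$. For $n\ge3$, no deterministic method can lower the constant $2n+2$ below $2(\sqrt{n+2}-2)^2$ in the worst case. Thus the optimal constant is asymptotic to $2n$. We also show that no deterministic method with one evaluation per step is q-superlinear on all semismooth, strongly subregular equations with given constants and starting accuracy.

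**Key Words.** Dennis-Moré condition, strong metric subregularity, semismooth functions, variational inequality, derivative-free method, r-superlinear convergence, lower complexity bound.

**AMS Subject Classification (2020)** 49J53, 65H10, 65K15, 65Y20, 90C56.

The theorem of Dennis and Moré [4] tells when a quasi-Newton iteration

$$f(x_k)+B_k(x_{k+1}-x_k)=0,\qquad k=0,1,\ldots, \tag{1}$$

converges q-superlinearly to a zero $\bar x$ of a smooth function $f:\mathbb{R}^n\to\mathbb{R}^n$ with nonsingular Jacobian. Write $s_k=x_{k+1}-x_k$ and $e_k=x_k-\bar x$. The convergence is q-superlinear when $\|e_{k+1}\|/\|e_k\|\to0$ and r-superlinear when $\|e_k\|^{1/k}\to0$. Dontchev [5] showed that smoothness can be dropped and that nonsingularity can be replaced by *strong subregularity*, which means that for some $\kappa>0$,

$$\|x-\bar x\|\le\kappa\|f(x)\|\quad\text{for all }x\text{ near }\bar x. \tag{2}$$

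For the exact iteration (1) his result reads as follows, with $\partial f$ denoting Clarke's generalized Jacobian.

**Theorem 1** (Dontchev [5, Theorem 5]). *Let $f$ be Lipschitz continuous around its zero $\bar x$ and satisfy* (2). *Let $x_k\to\bar x$, $x_k\neq\bar x$, obey* (1). *There are matrices $A_k\in\partial f(\bar x)$ with $f(x_{k+1})-f(x_k)-A_ks_k=o(\|s_k\|)$, and for any such matrices q-superlinear convergence is equivalent to*

$$\frac{\|(B_k-A_k)s_k\|}{\|s_k\|}\to0. \tag{3}$$

The paper [5] goes on to variational inequalities and semismooth functions, and it ends by asking for methods that meet its conditions. Quasi-Newton methods are meant to work without derivatives, so there is a more basic question. *Do the values of a semismooth function satisfying* (2) *contain enough information for superlinear convergence? If they do, what is the best rate?*

Condition (2) is much weaker than nonsingularity. It holds for $f(x)=(\|x\|,0)$ on $\mathbb{R}^2$, although every generalized Jacobian of this function is singular. Here the Newton equation says only that $x_{k+1}\perp x_k$, so turning $x_k$ through a right angle and halving it produces an exact Newton sequence which converges linearly. In particular, Corollary 10 and the converse part of Theorem 8 in [5] need an additional hypothesis. We do not use those statements.

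Ip and Kyparisis [8] proved superlinear convergence of Broyden's method for nonsmooth equations that are strictly differentiable at the solution. Sun and Han [15] and Potra, Qi and Sun [12] removed differentiability for equations with a given composite structure, under nonsingularity assumptions. The paper [12] also treats general semismooth equations in one variable. Further Dennis-Moré theorems are in [1] and [3]. Closest to our setting is the superlinearly convergent method of Charisopoulos and Davis [2], which needs only semismoothness and a growth condition like (2), but which evaluates generalized gradients. For $n>1$ we know of no published superlinear convergence result under these assumptions that uses function values alone.

In this paper we answer the first question affirmatively. For strongly semismooth functions we also determine the best rate, including the leading term, as $n\to\infty$, of the constant in the exponent. All norms are Euclidean, and $I\!\!B_\rho(x)$ is the closed ball with center $x$ and radius $\rho$.

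Recall that $f$ is *semismooth* at $\bar x$ if it is Lipschitz continuous around $\bar x$, has directional derivatives $f'(\bar x;v)$, and

$$\sup_{A\in\partial f(x)}\|f(x)-f(\bar x)-A(x-\bar x)\|=o(\|x-\bar x\|). \tag{4}$$

It is *strongly semismooth* at $\bar x$ if the right side can be replaced by $O(\|x-\bar x\|^2)$. In that case there is $\Gamma\ge0$ such that

$$\|f(x)-f(\bar x)-f'(\bar x;x-\bar x)\|\le\Gamma\|x-\bar x\|^2\quad\text{for all }x\text{ near }\bar x; \tag{5}$$

see [6, Section 7.4]. Throughout, these properties are required at the solution only.

**Theorem 2.** *Given $n$, $\kappa$ and $l$, there are two deterministic methods, which use only values of $\|f\|$ and store a bounded number of vectors, with the following properties. Let $f:\mathbb{R}^n\to\mathbb{R}^n$ be semismooth at its zero $\bar x$, have Lipschitz constant $l$ around $\bar x$, and satisfy* (2). *Let $x_0$ be sufficiently close to $\bar x$, and suppose that $\bar x$ is not reached in finitely many steps.*

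(i) *The first method uses $(n+1)k+o(k)$ values in $k$ iterations, and*

$$\frac1k\sum_{j<k}\frac{\|e_{j+1}\|}{\|e_j\|}\to0.$$

*In particular, $x_k\to\bar x$ r-superlinearly.*

(ii) *If $f$ is strongly semismooth at $\bar x$, the second method uses at most $(n+1)k+K\sqrt k$ values in $k$ iterations, and*

$$\sum_{j<k}\frac{\|e_{j+1}\|}{\|e_j\|}\le K\sqrt k,\qquad \|e_k\|\le\Big(\frac K{\sqrt k}\Big)^k\|e_0\|,$$

*where $K$ depends only on $n$ and $\kappa l$.*

Per iteration, the bound in (ii) has the same form as the explicit bound for Broyden's method on smooth nonsingular equations [9].

To state the converse, call a *deterministic method* any rule which, from a starting point $\xi_1$, selects each evaluation point $\xi_{N+1}$ as a function of $\xi_1$ and the exact vectors $f(\xi_1),\ldots,f(\xi_N)$. No restriction is placed on memory or computation, and the rule may depend on $\kappa$ and $l$. Fix a unit vector $\bar u\in\mathbb{R}^n$ and put

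$$\gamma_n=2\big(\sqrt{n+2}-2\big)^2.$$

**Theorem 3.** *Let $n\ge3$ and $\delta>0$. There is a sequence $\eta_N\to0$, depending only on $n$ and $\delta$, with the following property. For every deterministic method and every $\xi_1$ there are a point $\bar x\in I\!\!B_\delta(\xi_1)$ and a positively homogeneous function $h:\mathbb{R}^n\to\mathbb{R}$, with Lipschitz constant $3$ and with $h\ge\|\cdot\|$, such that the method applied to $f(x)=h(x-\bar x)\bar u$ satisfies*

$$\|\xi_N-\bar x\|\ge N^{-(1+\eta_N)N/\gamma_n}\quad\text{for all }N\ge2.$$

These functions satisfy (2) with $\kappa=1$. They are strongly semismooth at $\bar x$, because homogeneity makes the left sides of (4) and (5) vanish.

**Corollary 4.** *Fix $n\ge3$, $\kappa\ge1$, $l\ge3$, $\Gamma\ge0$, and then a sufficiently small $\delta>0$. Consider all $f$ which are strongly semismooth at a zero $\bar x\in I\!\!B_\delta(\xi_1)$ and which, on $I\!\!B_1(\bar x)$, have Lipschitz constant $l$ and satisfy* (2) *and* (5). *Let $N(\varepsilon)$ be the least number of evaluations with which a deterministic method can locate $\bar x$ to within $\varepsilon$ for all such $f$. Then, as $\varepsilon\to0$,*

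$$\gamma_n-o(1)\le N(\varepsilon)\,\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\le 2n+2+o(1).$$

Both constants are $2n+O(\sqrt n)$. By contrast, $n$ evaluations of $g=\|f\|$ together with a generalized gradient locate the zero of a function from Theorem 3 exactly. Each of them gives a hyperplane containing $\bar x$ but not the evaluation point, unless that point is $\bar x$, and one takes the next point on all previous hyperplanes, as in [2].

We will derive Theorem 2 from a result on scalar functions, which also covers variational inequalities. Our assumption on $g:\mathbb{R}^n\to[0,\infty)$ is the following.

**(A)** *We have $g(\bar x)=0$. On a ball $I\!\!B_\rho(\bar x)$ the function $g$ has Lipschitz constant $L$ and satisfies $g(x)\ge\|x-\bar x\|$. Moreover, $g$ is directionally differentiable at $\bar x$.*

Then $L\ge1$, and $h=g'(\bar x;\cdot)$ is positively homogeneous, has Lipschitz constant $L$, and satisfies $h\ge\|\cdot\|$. For Lipschitz functions on $\mathbb{R}^n$ the directional limits are uniform over unit directions [14], so

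$$\omega(t):=\sup_{0<\|v\|\le t}\frac{|g(\bar x+v)-h(v)|}{\|v\|}\to0\quad\text{as }t\to0.$$

The construction borrows a principle from the differentiability theory of Fitzpatrick [7] and Preiss [13]: a Lipschitz function is almost affine near the middle of a segment along which its slope is almost maximal. We store the steepest chords of $h$ found so far and treat them as if they were maximal. By homogeneity they can be reused at every scale. Whenever the resulting step is poor, it reveals a steeper chord, and the slopes cannot grow beyond $L$.

A *chord* is a quadruple $S=(p,q,\alpha,\beta)$ with $p\ne q$ in $\mathbb{R}^n$ and real $\alpha,\beta$ such that $\alpha-\beta\le L\|p-q\|$. It is *valid* if $h(p)\ge\alpha$ and $h(q)\le\beta$. To obtain independent directions we measure steepness in several ways. For a unit vector $d$ let

$$\psi_d(a)=\langle a,d\rangle+\frac{\|a\|^2}{8L^2}.$$

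The *level* of $S$ relative to $d$ is

$$\lambda_d(S)=\min\{\psi_d(a)\mid \|a\|\le2L,\ \langle a,p-q\rangle\ge\alpha-\beta\}, \tag{6}$$

and the unique minimizer is the *slope* of $S$ relative to $d$. The vector $L(p-q)/\|p-q\|$ is feasible, so every level is at most $L+1/8$. Also, the slope $a$ satisfies

$$\langle a,d\rangle\ge1/2\quad\text{whenever }\lambda_d(S)\ge1. \tag{7}$$

**Proposition 5.** *Let $S=(p,q,\alpha,\beta)$ have level $\lambda\ge1$ and slope $a$ relative to $d$, and put $v=p-q$. Then $\langle a,v\rangle=\alpha-\beta$. Moreover, let $S'=(p',q',\alpha',\beta')$ be a chord such that*

$$p'-q'=\frac v2+w,\qquad \alpha'-\beta'\ge\langle a,p'-q'\rangle+\varepsilon,\qquad \varepsilon\ge\frac{8L^2\|w\|^2}{\|v\|}.$$

*Then*

$$\lambda_d(S')\ge\lambda+\frac2{L\|v\|}\Big(\varepsilon-\frac{8L^2\|w\|^2}{\|v\|}\Big).$$

**Proof.** The point $2Lv/\|v\|$ satisfies the linear constraint in (6) strictly. Hence there is a multiplier $\mu\ge0$ such that $a$ minimizes $\psi_d(b)-\mu\langle b,v\rangle$ over $\|b\|\le2L$, and $\mu(\langle a,v\rangle-\alpha+\beta)=0$. By strong convexity,

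$$\psi_d(b)\ge\lambda+\mu\langle b-a,v\rangle+\frac{\|b-a\|^2}{8L^2}\quad\text{for }\|b\|\le2L. \tag{8}$$

Taking $b=0$ gives $\mu\langle a,v\rangle\ge1$. Thus $\mu>0$, the constraint is active, and $\mu\ge1/(L\|v\|)$. Taking $b=2Lv/\|v\|$ gives $2L+1/2\ge1+\mu L\|v\|$, so $\mu\le2/\|v\|$.

Let $a'$ be the slope of $S'$. Then $\langle a'-a,v/2+w\rangle\ge\varepsilon$, and (8) yields

$$\lambda_d(S')-\lambda\ge2\mu\varepsilon-2\mu\|w\|\|a'-a\|+\frac{\|a'-a\|^2}{8L^2}\ge2\mu\big(\varepsilon-4L^2\mu\|w\|^2\big).$$

The two bounds on $\mu$ finish the proof. □

We now describe the iteration. Put

$$\nu=(8L\sqrt n)^{-n},\qquad c=\frac\nu{4L^2}\le\frac1{32L}.$$

Let $D$ be a finite $1/(8L)$-net in the unit sphere and let $G$ be a finite $c/L$-net in the unit ball. For each $d\in D$ we store one chord, whose level and slope are always taken relative to $d$. Initially it is $(d,0,1,0)$, which is valid and has level at least $1$. Let $\{\sigma_k\}$ be a nonincreasing sequence in $(0,1/8]$. Write $r_k=g(x_k)$. If $r_k=0$ we stop; otherwise iteration $k$ consists of four steps.

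*Step 1.* For $i=1,\ldots,n$ in turn, take a unit vector orthogonal to $a_1,\ldots,a_{i-1}$ and a point $d_i\in D$ within $1/(8L)$ of it. Let $(p_i,q_i,\alpha_i,\beta_i)$ be the chord stored for $d_i$ and let $a_i$ be its slope. All choices are made by a fixed rule.

*Step 2.* Put

$$t_i=\frac{r_k}{\sigma_k\|p_i-q_i\|},\qquad \zeta_i=x_k+t_i\frac{p_i+q_i}2,$$

evaluate $g(\zeta_1),\ldots,g(\zeta_n)$, and find $\hat x_k$ from the linear system

$$\langle a_i,\hat x_k-x_k\rangle=t_i\frac{\alpha_i+\beta_i}2-g(\zeta_i),\qquad i=1,\ldots,n. \tag{9}$$

*Step 3.* If $\|\hat x_k-x_k\|\le2r_k$ and $g(\hat x_k)\le cr_k$, set $x_{k+1}=\hat x_k$. Otherwise perform a *grid search*: let $x_{k+1}$ minimize $g$ over $x_k+r_kG$.

*Step 4.* If $k\ge1$, put $j=k-1$. For each $i$, using the data of Steps 1 and 2 of iteration $j$, compute

$$u_i=\frac{\zeta_i-x_{j+2}}{t_i},\qquad y_i^\pm=\frac{g(\zeta_i)\pm(\sigma_jr_j+Lr_{j+2})}{t_i},$$

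and form the two candidates

$$(u_i,q_i,y_i^-,\beta_i),\qquad (p_i,u_i,\alpha_i,y_i^+). \tag{10}$$

Each in turn replaces the chord currently stored for $d_i$, provided that it is a chord and its level exceeds the stored level by at least $\sigma_j^2$.

An iteration without a grid search uses $n+1$ new values of $g$. The update is delayed so that $x_{j+2}$ can stand in for the unknown $\bar x$. For the analysis put

$$\theta_k=\frac{L\|\hat x_k-\bar x\|}{r_k},\qquad M_k=\frac3{\sigma_k}\,4^{\min\{k,\,L/\sigma_k^2\}},\qquad K_0=\frac{132L^3}\nu,\qquad K_1=\frac{8L^3|D|}\nu.$$

**Proposition 6.** *Assume* (A) *and let $3L\|e_0\|\le\rho$. Then the iteration is well defined, the points $x_k$ stay in $I\!\!B_\rho(\bar x)$, a grid search occurs only when $\theta_k>c$, and*

$$r_{k+1}\le\min\{c,\theta_k\}\,r_k. \tag{11}$$

*Suppose in addition that*

$$M_k\,\omega(M_kc^kr_0)\le\sigma_k\quad\text{for all }k. \tag{12}$$

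*Then, whenever iterations $0,\ldots,k$ are carried out,*

$$\sum_{j<k,\ \theta_j>K_0\sigma_j}\sigma_j\theta_j\le K_1. \tag{13}$$

**Proof.** Stored levels never decrease, so they are at least $1$. By (7), the inner product of $a_i$ with the unit vector chosen in Step 1 is at least $1/2-2L/(8L)=1/4$. Thus the matrix with rows $a_i$ has determinant at least $4^{-n}$ in absolute value. Its norm is at most $2L\sqrt n$, and therefore

$$\max_i|\langle a_i,x\rangle|\ge\nu\|x\|\quad\text{for all }x. \tag{14}$$

In particular, (9) has a unique solution.

Suppose that $x_k\in I\!\!B_\rho(\bar x)$ and $3r_k\le\rho$, as is the case for $k=0$. Then $\|e_k\|\le r_k$, and either choice in Step 3 lies within $3r_k$ of $\bar x$. Some grid point lies within $cr_k/L$ of $\bar x$, so $r_{k+1}\le cr_k$ in both cases. If $\theta_k\le c$, then $\hat x_k$ passes both tests. If $\hat x_k$ is accepted, then $r_{k+1}\le L\|\hat x_k-\bar x\|=\theta_kr_k$. The first assertions follow by induction.

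Next we bound the distance from $\zeta_i$ to $\bar x$. Consider a chord used in iteration $j$, omit the index $i$, and put $v=p-q$. Then

$$u=\frac{p+q}2+w,\qquad w=\frac{x_j-x_{j+2}}t,\qquad \|w\|\le2\sigma_j\|v\|\le\frac{\|v\|}4. \tag{15}$$

The length of each candidate in (10) is thus between $\|v\|/4$ and $3\|v\|/4$. The quantity $\max\{\|p\|,\|q\|\}+\|p-q\|$ does not increase when a chord is replaced by one of its candidates, so it never exceeds $2$. A chord used in iteration $k$ descends from an initial chord through at most $k$ generations. Each generation raises the level by at least $\sigma_k^2$, so there are also at most $L/\sigma_k^2$ generations. Hence its length is at least $4^{-\min\{k,L/\sigma_k^2\}}$, and in iteration $k$ we have

$$\|\zeta_i-\bar x\|\le r_k+2t_i\le M_kr_k.$$

Now assume (12). In iteration $j$ it gives $|g(\zeta)-h(\zeta-\bar x)|\le\sigma_jr_j$. Since $th(u)=h(\zeta-x_{j+2})$ and $\|e_{j+2}\|\le r_{j+2}$, we obtain $y^-\le h(u)\le y^+$. By induction and the Lipschitz continuity of $h$, all candidates are valid chords.

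Let $j<k$ and $\theta_j>K_0\sigma_j$. By (14), one of the slopes $a$ used in iteration $j$ satisfies $|\langle a,\hat x_j-x_{j+2}\rangle|\ge\nu\|\hat x_j-x_{j+2}\|$. For the corresponding chord, (9) gives

$$E:=\frac{g(\zeta)}t-\frac{\alpha+\beta}2-\langle a,w\rangle=-\frac{\langle a,\hat x_j-x_{j+2}\rangle}t.$$

Let $S'$ be the first candidate in (10) if $E\ge0$ and the second if $E<0$. Then $p'-q'=v/2\pm w$, and the identity $\langle a,v\rangle=\alpha-\beta$ shows that

$$\alpha'-\beta'=\langle a,p'-q'\rangle+\varepsilon,\qquad \varepsilon=|E|-\frac{\sigma_jr_j+Lr_{j+2}}t.$$

From (11) we have $r_{j+2}\le c\theta_jr_j$. Since $(\nu+L)c\le\nu/(2L)$,

$$t\varepsilon\ge\frac{\nu\theta_jr_j}L-(\nu+L)r_{j+2}-\sigma_jr_j\ge\Big(\frac{\nu\theta_j}{2L}-\sigma_j\Big)r_j.$$

Using $r_j/t=\sigma_j\|v\|$, the bound (15) and $\theta_j>K_0\sigma_j$, we get

$$\varepsilon-\frac{8L^2\|w\|^2}{\|v\|}\ge\sigma_j\|v\|\Big(\frac{\nu\theta_j}{2L}-33L^2\sigma_j\Big)\ge\sigma_j\|v\|\frac{\nu\theta_j}{4L}.$$

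By Proposition 5, the level of $S'$ exceeds that of its parent by at least $\nu\sigma_j\theta_j/(2L^2)$, a number greater than $2\sigma_j^2$. After $S'$ has been examined in Step 4, the stored level is at least the level of $S'$ minus $\sigma_j^2$, whether or not $S'$ is accepted.

Let $\Phi_j$ be the sum of the stored levels after $j$ iterations. We have shown that

$$\Phi_{j+2}-\Phi_j\ge\frac{\nu\sigma_j\theta_j}{4L^2}\quad\text{whenever }j<k\text{ and }\theta_j>K_0\sigma_j.$$

The sequence $\Phi_j$ is nondecreasing and its total increase is at most $L|D|$. Hence $\sum_{j<k}(\Phi_{j+2}-\Phi_j)\le2L|D|$, which gives (13). □

Condition (12) involves the unknown function $\omega$. To avoid any knowledge of it, we organize the iteration in rounds. A *round of order $m$* restarts the iteration from the current point, with the initial chords and with the constant parameter

$$\sigma^{(m)}=\frac c{K_0m}.$$

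An iteration in this round is *slow* if it uses a grid search or if $r_{k+1}>(c/m)r_k$. Put

$$F_m=1+\Big\lceil\frac{K_1}{K_0(\sigma^{(m)})^2}\Big\rceil,\qquad T_m=m(F_m+F_{m+1}+1).$$

The round is *abandoned* as soon as it contains $F_m+1$ slow iterations, and then the next round has order $\max\{m-1,1\}$. Otherwise it is *completed* after $T_m$ iterations, and the next round has order $m+1$. The first round has order $1$. We call this the *restarted method* and number its iterates consecutively.

**Theorem 7.** *Assume* (A).

(i) *If $3L\|e_0\|\le\rho$, then the restarted method either reaches $\bar x$, or uses $(n+1)k+o(k)$ values of $g$ in $k$ iterations and satisfies $\sum_{j<k}r_{j+1}/r_j=o(k)$.*

(ii) *Suppose that $\omega(t)\le\Gamma t$ for $t\le\rho$, and run the iteration without restarts, with $\sigma_k=1/(8\sqrt{k+1})$. There are $K$ depending only on $n,L$, and $\delta>0$ depending only on $n,L,\rho,\Gamma$, with the following property. If $\|e_0\|\le\delta$, then for each $k\ge1$ with $r_k>0$ the first $k$ iterations use at most $(n+1)k+K\sqrt k$ values, and $\sum_{j<k}r_{j+1}/r_j\le K\sqrt k$.*

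**Proof.** (i) The first part of the proof of Proposition 6 applies across restarts, so $r_k\le c^kr_0$. Suppose that the method does not terminate.

For a fixed order $m$ the numbers $M_k$ are bounded. Hence (12) holds in every round of order $m$ that begins late enough. In a slow iteration of such a round, $\theta_k>c/m=K_0\sigma^{(m)}$. By (13), which covers all iterations of the round but the last, there are at most $F_m$ slow iterations, and the round is not abandoned. Thus only finitely many rounds of each order are abandoned, and consequently the orders tend to infinity.

At any time, the number of rounds of order $m+1$ which have been abandoned or are in progress is at most the number of completed rounds of order $m$. Assign the slow iterations of the former rounds to distinct rounds of the latter kind. A completed round of order $m$ then accounts for at most $F_m+F_{m+1}+1=T_m/m$ slow iterations, including its own. Only a bounded number of slow iterations, all in rounds of order $1$, remain unassigned.

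The rounds completed during the first $k$ iterations have total length at most $k$, and the orders tend to infinity. So only $o(k)$ of these iterations are slow. Each slow iteration uses at most $n+1+|G|$ values and has $r_{j+1}/r_j\le c$. Along the other iterations $r_{j+1}/r_j\to0$. This proves (i).

(ii) We have $M_k\le24\sqrt{k+1}\,4^k$ and $c\le1/32$, so the sequences $M_kc^k$ and $M_k^2c^k/\sigma_k$ are bounded by absolute constants. Hence (12) holds if $\delta$ is small enough. By (13) and the monotonicity of $\sigma_j$,

$$\sum_{j<k}\theta_j\le K_0\sum_{j<k}\sigma_j+\frac{K_1}{\sigma_{k-1}}\le K_2\sqrt k,\qquad K_2=\frac{K_0}4+8K_1.$$

Together with (11), this bounds the sum of the ratios. It also shows that at most $K_2\sqrt k/c$ of the first $k$ iterations use a grid search. □

**Proof of Theorem 2.** The function $g=\kappa\|f\|$ satisfies (A) with $L=\kappa l$ and $h=\kappa\|f'(\bar x;\cdot)\|$. Under (5) we have $\omega(t)\le\kappa\Gamma t$ for small $t$. Since $\|e_j\|\le r_j\le L\|e_j\|$,

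$$\frac{\|e_{j+1}\|}{\|e_j\|}\le L\frac{r_{j+1}}{r_j}. \tag{16}$$

Apply Theorem 7, and then the inequality between the arithmetic and geometric means. □

The same argument applies to the variational inequality

$$f(x)+N_C(x)\ni0, \tag{17}$$

where $C$ is a convex polyhedral set and $N_C$ is its normal cone mapping. As in [5], we use the residual $\varphi(x)=\Pi_C(x-f(x))-x$, where $\Pi_C$ is the projection onto $C$. Strong subregularity of $f+N_C$ at a solution $\bar x$ for $0$, with constant $\kappa$, means that $\|x-\bar x\|\le\kappa\,\mathrm{dist}(0,f(x)+N_C(x))$ for $x$ near $\bar x$.

**Corollary 8.** *Let $\bar x$ solve* (17). *Let $f$ be semismooth at $\bar x$ with local Lipschitz constant $l$, and let $f+N_C$ be strongly subregular at $\bar x$ for $0$ with constant $\kappa$. Then the conclusions of Theorem 2 hold for the two methods applied to $g=(1+\kappa+\kappa l)\|\varphi\|$. Part* (ii) *again requires strong semismoothness of $f$, and $K$ now depends on $n,\kappa,l$.*

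**Proof.** For $x$ near $\bar x$, the point $x'=x+\varphi(x)$ is near $\bar x$ and

$$f(x')-f(x)-\varphi(x)\in f(x')+N_C(x').$$

Therefore $\|x'-\bar x\|\le\kappa(l+1)\|\varphi(x)\|$, which gives $\|x-\bar x\|\le g(x)$. The function $\varphi$ has local Lipschitz constant $l+2$. Since $\Pi_C$ is piecewise affine, there is a positively homogeneous nonexpansive mapping $P$ such that

$$\varphi(\bar x+v)=P\big(v-f(\bar x+v)+f(\bar x)\big)-v\quad\text{for small }v.$$

So $\varphi$ is directionally differentiable at $\bar x$, and it inherits (5) from $f$. Now apply Theorem 7 and (16). □

For equations, the iterates satisfy a Dennis-Moré condition on average.

**Corollary 9** (Dennis-Moré condition in the mean). *Let $\{x_k\}$ be as in Theorem 2, let $B_k$ be any matrices for which* (1) *holds, and let $A_k\in\partial f(x_k)$. Then*

$$\frac1k\sum_{j<k}\frac{\|(B_j-A_j)s_j\|}{\|s_j\|}$$

*tends to zero in case* (i) *and is $O(k^{-1/2})$ in case* (ii).

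**Proof.** By (11) and (16), $\|e_{j+1}\|\le\|e_j\|/2$. Hence $\|s_j\|\ge\|e_j\|/2$ and $\sum_j\|e_j\|<\infty$. The matrices $A_j$ are bounded, and

$$(B_j-A_j)s_j=-\big(f(x_j)-A_je_j\big)-A_je_{j+1}.$$

It remains to use Theorem 2 and (4), or the strong form of (4) in case (ii). □

Our methods evaluate $f$ at auxiliary points and control the error ratios only on average. The next result shows that the classical goal, q-superlinear convergence with one evaluation per step, cannot be guaranteed under the same assumptions.

**Proposition 10.** *Let $n\ge1$. For every deterministic method, every $\xi_1$ and every $\delta>0$ there is a function $f$ with Lipschitz constant $3$, semismooth at its zero $\bar x\in I\!\!B_\delta(\xi_1)$ and satisfying* (2) *everywhere with $\kappa=1$, for which the points $\xi_N$ neither reach $\bar x$ nor converge to it q-superlinearly.*

**Proof.** We use functions $f=2\|H(\cdot)\|\bar u$, where $H:\mathbb{R}^n\to\mathbb{R}^n$ is continuously differentiable, has a zero, and satisfies $\|\nabla H-I\|\le1/2$. They have all the required regularity properties. Suppose that the method reaches the zero or converges to it q-superlinearly for each such function with zero in $I\!\!B_\delta(\xi_1)$.

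We construct mappings $H_i$, equal to $x-z_i$ near their zeros $z_i$, and indices $N_i$ such that the first $N_i$ points of the corresponding run differ from $z_i$. Start with $H_0(x)=x-z_0$, where $\|z_0-\xi_1\|=\delta/2$, and $N_0=1$.

Given $H_i$ and $\eta\in(0,1/4)$, there are $N>N_i$ and $R\in(0,1)$ such that $H_i(x)=x-z_i$ on $I\!\!B_R(z_i)$ and

$$\|\xi_j-z_i\|\ge R\quad\text{for }j<N,\qquad \|\xi_N-z_i\|\le\eta R.$$

Indeed, if the run reaches $z_i$, take the first $N$ at which it does and a small $R$. Otherwise take $N$ large and $R=\|\xi_{N-1}-z_i\|$.

Let $\chi$ be a fixed smooth function equal to $1$ on $I\!\!B_{1/2}(0)$ and to $0$ outside the open unit ball. Put

$$z^\pm=\xi_N\pm\eta R\bar u,\qquad H^\pm(x)=H_i(x)-\chi\Big(\frac{x-z_i}R\Big)(z^\pm-z_i).$$

Then $H^\pm(x)=x-z^\pm$ on $I\!\!B_{R/2}(z_i)$, and $\|H^+\|$ and $\|H^-\|$ agree at $\xi_1,\ldots,\xi_N$. The two mappings therefore lead to the same point $\xi_{N+1}$, which is at distance at least $\eta R$ from one of $z^\pm$. Let that point be $z_{i+1}$, let $H_{i+1}$ be the corresponding mapping, and put $N_{i+1}=N+1$. Thus

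$$\|\xi_{N+1}-z_{i+1}\|\ge\|\xi_N-z_{i+1}\|>0.$$

This step changes the zero, the mapping and its derivative by $O(\eta)$. Choose the successive numbers $\eta$ so small that the changes in the $C^1$ norm sum to at most $1/2$, and that the total displacement of the zero after stage $i$ is less than $\frac13\min_{j\le N_i}\|\xi_j-z_i\|$, for each $i$.

Then $H_i$ converges in $C^1$ to a mapping of the same kind, with zero $\bar x=\lim z_i\in I\!\!B_\delta(\xi_1)$. The run for the limit agrees with the run for $H_i$ through the index $N_i$. It never reaches $\bar x$, and $\|\xi_{N+1}-\bar x\|\ge\frac12\|\xi_N-\bar x\|$ for infinitely many $N$. This is a contradiction. □

We turn to the lower bound. Its proof uses a resisting oracle in the sense of Nemirovsky and Yudin [11] and McShane's extension formula [10]. We keep a set of possible zeros, and let the Lipschitz constant grow by a summable amount $\Delta_k$ at the $k$th evaluation. Away from certain planes, this leaves a relative freedom of order $\sqrt{\Delta_k}$ in the next value, which matches the factor $k^{-1/2}$ in Theorem 2.

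**Proof of Theorem 3.** Let $s=2\sqrt{n+2}-2$, so that $2<s<n$. For $k\ge1$ put

$$\Delta_k=\frac{c_0}{k\log^2(k+1)},\qquad L_k=2+\sum_{j=1}^k\Delta_j,\qquad \varepsilon_k=\big(18\cdot2^sk^2\big)^{-1/(s-2)}<\frac12,$$

where $c_0$ is chosen so that $\sum_k\Delta_k=1/16$. Let $L_0=2$.

We answer the $k$th evaluation with a vector $y_k\bar u$. Along with the numbers $y_k$ we construct numbers $b_k>0$ and nested compact sets $Z_k$ of positive volume $|Z_k|$. Each $Z_k$ lies in a ball of radius $R_k$, and every $z\in Z_k$ satisfies

$$y_j\ge\|\xi_j-z\|+b_k, \tag{18}$$

$$t'y_i-ty_j\le L_k\|t'(\xi_i-z)-t(\xi_j-z)\|-b_k|t-t'| \tag{19}$$

for all $0\le i,j\le k$ and all $t,t'\ge0$. To begin, take $Z_0=I\!\!B_\delta(\xi_1)$ and $R_0=b_0=\delta$. Introduce an auxiliary point $\xi_0$ at distance $10\delta$ from $\xi_1$, with $y_0=15\delta$. Then (18) and (19) hold for $k=0$.

Suppose that the construction has reached $k-1$, so that $\xi_k$ is determined. Among all closed balls $B$ of radius $R\le R_{k-1}/2$, choose one that maximizes $|Z_{k-1}\cap B|/R^s$. The maximum is attained because $s<n$. Call its radius $R_k$ and put $Z'=Z_{k-1}\cap B$. A ball can be covered by $5^n$ balls of half its radius, so

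$$\frac{|Z'|}{R_k^s}\ge5^{-n}\frac{|Z_{k-1}|}{R_{k-1}^s}. \tag{20}$$

Set

$$\rho_k=\varepsilon_kR_k,\qquad b=b_k=\sqrt{\Delta_k}\,\rho_k.$$

Then $b\le\rho_k/4$ and $b\le b_{k-1}/2$. By maximality, any ball of radius $2\rho_k$ contains at most the fraction $(2\varepsilon_k)^s$ of the volume of $Z'$.

There are at most $k^2$ affine hulls $\mathrm{aff}\{\xi_k,\xi_i,\xi_j\}$ with $0\le i,j<k$, and each has dimension at most two. The part of $B$ within distance $\rho_k$ of one of them is covered by at most $(3/\varepsilon_k)^2$ balls of radius $2\rho_k$. Let $Z''$ be the compact set of points of $Z'$ at distance at least $\rho_k$ from all these hulls. The choice of $\varepsilon_k$ gives

$$|Z''|\ge|Z'|/2. \tag{21}$$

For $i,j<k$ and $t,t'\ge0$ define the *upper functions*

$$U_{j,t}(z)=ty_j+L_k\|\xi_k-z-t(\xi_j-z)\|-b|1-t|$$

and the *lower functions*

$$V_{i,t'}(z)=t'y_i-L_k\|\xi_k-z-t'(\xi_i-z)\|+b|1-t'|,\qquad V_*(z)=\|\xi_k-z\|+b.$$

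Give them the weights $w(U_{j,t})=|1-t|$, $w(V_{i,t'})=|1-t'|$ and $w(V_*)=1$. Each function is Lipschitz continuous in $z$, with constant at most three times its weight. We claim that for every upper function $U$ and every lower function $V$,

$$U(z)-V(z)\ge b\big(w(U)+w(V)\big)\quad\text{for all }z\in Z''. \tag{22}$$

To prove this, write $X=\xi_k-z$, $P=t(\xi_j-z)$ and $Q=t'(\xi_i-z)$. Let $W=\lambda P+(1-\lambda)Q$ be the point of the segment $[P,Q]$ nearest to $X$, and put $\tau=\lambda t+(1-\lambda)t'$. If $\tau\ne1$, then $X-W=(1-\tau)(\zeta-z)$ for a point $\zeta\in\mathrm{aff}\{\xi_k,\xi_i,\xi_j\}$. Hence in all cases

$$\|X-W\|\ge|1-\tau|\rho_k,\qquad\text{and likewise}\qquad\|X-P\|\ge|1-t|\rho_k.$$

By the projection inequality, $\|X-P\|^2\ge\|X-W\|^2+\|W-P\|^2$, and the same holds for $Q$. The triangle inequality in the plane then gives

$$\|X-P\|+\|X-Q\|\ge\big(\|P-Q\|^2+4\|X-W\|^2\big)^{1/2}.$$

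Since $L_k^2\ge L_{k-1}^2+4\Delta_k$, the Cauchy-Schwarz inequality yields

$$L_k\big(\|X-P\|+\|X-Q\|\big)\ge L_{k-1}\|P-Q\|+4\sqrt{\Delta_k}\,\|X-W\|\ge L_{k-1}\|P-Q\|+4b|1-\tau|.$$

Combining this with (19) for $k-1$, we find

$$U_{j,t}(z)-V_{i,t'}(z)\ge2b|t-t'|+4b|1-\tau|-b\big(|1-t|+|1-t'|\big).$$

The number $\tau$ lies between $t$ and $t'$, so $|1-t|+|1-t'|\le|t-t'|+2|1-\tau|$. This proves (22) for $V_{i,t'}$. For $V_*$ we use (18) for $k-1$, together with $L_k\ge2$ and $\rho_k\ge4b$:

$$U_{j,t}(z)-V_*(z)\ge2bt+\|X-P\|-b|1-t|-b\ge2bt+3b|1-t|-b\ge b\big(|1-t|+1\big).$$

The claim is established.

We now choose $y_k$. For $z\in Z''$ let

$$I(z)=\Big[\sup_VV(z),\ \inf_UU(z)\Big].$$

By (22) this is a nonempty bounded interval. Let $\ell$ be the infimum of the lengths of these intervals. For any $\ell'>\ell$ there are $z_0\in Z''$, $U$ and $V$ with $U(z_0)-V(z_0)\le\ell'$, and then $w(U)+w(V)\le\ell'/b$ by (22). Since $Z''$ has diameter at most $2R_k$, all the intervals $I(z)$ lie in

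$$\big[V(z_0)-6R_kw(V),\ U(z_0)+6R_kw(U)\big],$$

whose length is at most $7R_k\ell'/b$.

If $\ell=0$, it follows that all the intervals $I(z)$ consist of one and the same point, which we take as $y_k$. If $\ell>0$, take $\ell'=2\ell$. By Fubini's theorem, some number $y_k$ belongs to $I(z)$ for at least the fraction $b/(14R_k)$ of the volume of $Z''$. In either case the compact set

$$Z_k=\{z\in Z''\mid y_k\in I(z)\}$$

satisfies

$$|Z_k|\ge\frac{\sqrt{\Delta_k}\,\varepsilon_k}{14}\,|Z''|. \tag{23}$$

Let us verify (18) and (19) on $Z_k$. The conditions involving only old indices persist, because $L_k\ge L_{k-1}$ and $b_k\le b_{k-1}$. Condition (18) for $j=k$ is the inequality $y_k\ge V_*(z)$. If exactly one index in (19) equals $k$ and its coefficient is positive, division by that coefficient gives $y_k\le U_{j,t}(z)$ or $y_k\ge V_{i,t'}(z)$. If that coefficient is zero, the condition is an old one. The case $i=j=k$ follows from $0<y_k\le U_{0,0}(z)$. This completes the induction.

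Choose $\bar x\in\bigcap_kZ_k$ and define

$$h(v)=\inf_{j\ge0,\ t\ge0}\big\{ty_j+3\|v-t(\xi_j-\bar x)\|\big\}.$$

By (18), $h(v)\ge\|v\|$. The function $h$ is positively homogeneous and has Lipschitz constant $3$. By (19), $h(\xi_i-\bar x)=y_i$ for every $i$. Therefore the method applied to $f(x)=h(x-\bar x)\bar u$ produces exactly the points $\xi_k$, and $\|\xi_k-\bar x\|\ge\varepsilon_kR_k$ by the definition of $Z''$.

Finally, (20), (21) and (23) give

$$|I\!\!B_1(0)|\,R_N^{n-s}\ge\frac{|Z_N|}{R_N^s}\ge\frac{|Z_0|}{R_0^s}\prod_{k=1}^N\frac{\sqrt{\Delta_k}\,\varepsilon_k}{28\cdot5^n}=N^{-\left(\frac12+\frac2{s-2}+o(1)\right)N},$$

where the term $o(1)$ depends only on $n$ and $\delta$. For our choice of $s$,

$$\frac1{n-s}\Big(\frac12+\frac2{s-2}\Big)=\frac1{\gamma_n},$$

and the theorem follows. □

**Proof of Corollary 4.** The constants in Theorem 7(ii) are uniform over the class. After $k$ iterations, unless $\bar x$ has been reached, $\|e_k\|\le r_k\le(K/\sqrt k)^kr_0$. Thus $(2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ iterations suffice. The cost of $k$ iterations is at most $(n+1)k+O(\sqrt k)$ values, including a possible last iteration that reaches $\bar x$. This is the upper bound.

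For the lower bound, regard the output of a method that uses $N$ evaluations as the point $\xi_{N+1}$. The functions in Theorem 3 belong to the class, so

$$(1+\eta_{N+1})(N+1)\log(N+1)\ge\gamma_n\log(1/\varepsilon).$$

Solving this inequality asymptotically for $N$ finishes the proof. □

These results are asymptotic. The sets $D$ and $G$ and the constant $K$ grow at least exponentially with $n$, and we make no claim of practical efficiency for the methods as they stand. It remains open whether the normalized quantity in Corollary 4 has a limit for each fixed $n$ and, if it does, where this limit lies between $\gamma_n$ and $2n+2$.
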